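# Fully distributed PageRank computation at a rate almost independent of the damping factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** On general directed graphs, the known distributed PageRank algorithms with exponential convergence need on the order of $1/(1-\alpha)$ messages per link to halve the error, where $\alpha$ is the damping factor. This work gives an algorithm, valid on every directed graph, with three properties: 1) messages travel only along hyperlinks, and no page needs its list of incoming links or the network size; 2) the mean square error bound is halved with $(1-\alpha)^{-o(1)}$ messages per link, with no factor depending on the network size; 3) each page stores $(1-\alpha)^{-o(1)}$ words, whatever its degree. A variant with constant storage per page needs $O((1-\alpha)^{-2/3})$ messages per link.

## I. Problem Statement

PageRank [2] scores a page by the time that a random surfer spends on it. Consider $N$ pages, where page $u$ has $N_u\ge1$ outgoing links, and let $m=\sum_uN_u$. The hyperlink matrix $A$ has $A_{vu}=1/N_u$ if $u$ links to $v$, and $A_{vu}=0$ otherwise.

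**Definition 1 (Scaled PageRank).** For $\alpha\in(0,1)$, the scaled PageRank vector $\mathbf x^*$ is the solution of
$$(I-\alpha A)\mathbf x^*=(1-\alpha)\mathbf 1 .$$
Its entries are at least $1-\alpha$ and sum to $N$.

The power method sends one message over each link in every iteration, and it needs on the order of $1/(1-\alpha)$ iterations to halve the error. It therefore becomes expensive as $\alpha\to1$.

Randomized distributed schemes go back to Ishii and Tempo [3], whose method converges sub-exponentially. Dai and Freris [1] obtained exponential convergence using only outgoing links, two scalars per page and no knowledge of $N$. They asked what non-uniform activation of the pages could gain. Later work studied other exponentially convergent schemes [4] and activation schedules [6], and aggregation helps on clustered graphs [5]. None of these improves the worst-case dependence on $1-\alpha$. The Monte Carlo method of [7] runs walks of mean length about $1/(1-\alpha)$ from every page and does not converge exponentially.

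Faster methods are known under other assumptions. On undirected graphs, Chebyshev acceleration gives $(1-\alpha)^{-1/2}$. For such graphs there are also a distributed Laplacian solver with overhead $N^{o(1)}$ [8] and local algorithms that call centralized solvers [9]. On directed graphs, the solvers of Cohen et al. [10], [11] depend only polylogarithmically on $1/(1-\alpha)$, but they are centralized and lose polylogarithmic factors in $N$. To our knowledge, no size-independent bound of the form $(1-\alpha)^{-c}$ with $c<1$ was known for distributed computation on directed graphs.

We work in the following model.

**Definition 2 (Fully distributed algorithm).**

1. A page initially knows $\alpha$, its own address and its outgoing links.
2. A page may send a message along an outgoing link, and it may reply along a link on which it has been contacted. Every hop counts as a message, and every remembered address counts as storage.
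3. A word holds a real number or an address. Messages have $O(1)$ words, and arithmetic is exact.
4. A common clock divides time into slots. In each slot, every page wakes at a random instant. An activation, with all the messages that it triggers, is treated as instantaneous, so activations do not overlap.

Compared with [1], this model adds the common clock and lets a page forward a message that it receives.

Put $T=\max\{1/(1-\alpha),T_0\}$, where $T_0$ is a sufficiently large constant.

**Theorem 1.** *There are a quantity*
$$\Phi=\exp\!\big(O((\ln T)^{2/3}(\ln\ln T)^{1/3})\big)=T^{o(1)}$$
*and a fully distributed algorithm, consisting of a preprocessing stage followed by cycles, such that on every directed graph:*

1. *the estimate after $t$ cycles satisfies $\mathbb E\|\mathbf x_t-\mathbf x^*\|^2\le N^2(3/4)^t$;*
2. *the preprocessing and each cycle send at most $m\Phi$ messages in expectation;*
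3. *no page ever stores more than $\Phi$ words.*

*For any fixed $\delta\in(0,1)$, with $T_0$ depending on $\delta$, the last two bounds can be replaced by $O(mT^\delta)$ messages and $(\ln T)^{O(1/\delta^2)}$ words.*

The corresponding bound for $t$ power iterations is $N^2\alpha^{2t}$, and its rate is tight (Section III). One cycle thus guarantees the progress of order $T$ power iterations for the price of $T^{o(1)}$ of them.

Several ingredients have a history. Monte Carlo correction of a residual is due to Halton [12], and our schedule of corrections resembles a multigrid W-cycle. Merging random walks to save work underlies Wilson's algorithm [13] and its use for resolvents [14]. Skipping parts of a walk by precomputed exit distributions is due to Kelner and Mądry [15], with a multiscale version by Schild [16], both for undirected graphs in a centralized setting. Our contribution is to build such shortcuts for directed graphs, and to turn the resulting samples into exponential convergence, at a cost per link that does not depend on $N$.

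## II. The proposed algorithm

For a set $U$ of pages, $A_U$ denotes the principal submatrix of $A$, and $\operatorname{vol}(U)=\sum_{u\in U}N_u$. The $v$-th unit vector is $\mathbf e_v$, and $\|\cdot\|$ is the $l_2$ norm. Inequalities between vectors are entrywise.

### A. Problem reformulation

The algorithm calls itself on subsets of pages. We therefore consider the more general system
$$B\mathbf x=\mathbf b,\qquad B=I-(1-q)A_U,\qquad q\in(0,1). \tag{1}$$
PageRank is the case where $U$ contains all pages, $q=1-\alpha$ and $\mathbf b=q\mathbf 1$.

For a *horizon* $\tau\ge1$, a *$(U,\tau)$-walk* moves as follows. At a page of $U$, it halts with probability $1/\tau$ and otherwise follows a uniformly random outgoing link. It halts at once on reaching a page outside $U$.

**Definition 3 (Relay).** A $(U,\tau)$-relay is a procedure whose *runs* draw independent random maps $\rho$, such that for each $u\in U$ the page $\rho(u)$ is distributed as the endpoint of a $(U,\tau)$-walk from $u$. Within a run, the pages $\rho(u)$ may be arbitrarily dependent. A run can be used in two ways.

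- *Push:* each $u\in U$ holds a number $r_u$, and each $v\in U$ receives $\sum_{u:\rho(u)=v}r_u$.
- *Pull:* each $u\in U$ learns a word held by $\rho(u)$.

A push multiplies $\mathbf r$ by the random matrix $P$ with entries $P_{vu}=1\{\rho(u)=v\}$ for $u,v\in U$.

**Proposition 1.** *If $s>0$ and $\tau=(1+s)/(s+q)$, then $\mathbb EP=(s+q)(sI+B)^{-1}$.*

*Proof.* Summing over the length of the walk gives $\mathbb EP=\tau^{-1}(I-(1-1/\tau)A_U)^{-1}$. Substituting $1-1/\tau=(1-q)/(1+s)$ gives the claim. ∎

The problem now has two parts: solving (1) with few runs, and building relays whose runs are cheap.

### B. The algorithmic description

A push with a long horizon removes slowly decaying error, but it adds sampling noise that a second such push would amplify. We therefore surround it with corrections of shorter horizon.

Given $s\in[q,1]$ and $R\ge2$, let $J$ be the least positive integer with $sR^J\ge2$. Set
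$$\theta=\frac q{s+q},\qquad s_j=sR^{J-j},\qquad \tau_j=\frac{1+s_j}{s_j+q},\qquad n_j=\Big\lceil \frac{16R^44^{J-j}}{\theta}\Big\rceil .$$
Note that $\tau_j\le\min\{1/q,\,1+1/s_j\}$.

> **Algorithm 1: Solving (1) with relays**
>
> *Initialization:* Build a $(U,\tau_j)$-relay for $j=1,\dots,J$, and set $\mathbf x=\mathbf 0$.
>
> *Iterations:* Repeat Cycle$(J)$. Cycle$(0)$ does nothing, and for $j\ge1$, Cycle$(j)$ is:
>
> 1. Perform Cycle$(j-1)$.
> 2. Compute $\mathbf r=\mathbf b-B\mathbf x$.
> 3. Repeat $n_j$ times: push $\mathbf r$ with the $j$-th relay, and add $P\mathbf r/(n_j(s_j+q))$ to $\mathbf x$.
> 4. Perform Cycle$(j-1)$.

Step 2 takes one message per outgoing link. One execution of Cycle$(J)$ runs the $j$-th relay
$$2^{J-j}n_j=O(R^48^{J-j}/\theta) \tag{2}$$
times.

### C. Convergence analysis

Throughout this subsection the relays are fixed, and expectations are over their runs. Define
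$$\boldsymbol\pi=qB^{-1}\mathbf 1,\qquad \|\mathbf f\|_\pi^2=\sum_{u\in U}\pi_uf_u^2,\qquad W=B^{\top}.$$
The vector $\boldsymbol\pi$ appears only in the analysis. It satisfies $\boldsymbol\pi\ge q\mathbf 1$, $\mathbf 1^{\top}\boldsymbol\pi\le|U|$ and $(1-q)A_U\boldsymbol\pi\le\boldsymbol\pi$. By Jensen's inequality,
$$\|(1-q)A_U^{\top}\mathbf f\|_\pi^2\le(1-q)^2\sum_v(A_U\boldsymbol\pi)_vf_v^2\le(1-q)\|\mathbf f\|_\pi^2 .$$
Hence $\|W\|_\pi\le2$ and $\langle\mathbf f,W\mathbf f\rangle_\pi\ge\frac q2\|\mathbf f\|_\pi^2$. It follows that
$$\|(s_jI+W)\mathbf f\|_\pi^2\ge(s_j^2+s_jq)\|\mathbf f\|_\pi^2+\|W\mathbf f\|_\pi^2 .$$
The matrix $K_j=s_j(s_jI+W)^{-1}$ commutes with $W$, so this gives
$$\|K_j\|_\pi^2\le\frac{s_j}{s_j+q},\qquad\|K_jW\|_\pi\le s_j. \tag{3}$$

For a random matrix $X$, let
$$\nu(X)=\sup_{\|\mathbf f\|_\pi=1}\mathbb E\|X\mathbf f\|_\pi^2 .$$
If $X$ and $X'$ are independent, then $\nu(XX')\le\nu(X)\nu(X')$.

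We study the transposed iteration, because $(P^{\top}\mathbf f)_u$ depends only on $\rho(u)$. The dependence between pages then plays no role. Since $(s_jI+B)\boldsymbol\pi\ge s_j\boldsymbol\pi$ and $(s_jI+B)^{-1}$ is nonnegative, Proposition 1 gives
$$\mathbb E\|P^{\top}\mathbf f\|_\pi^2=\sum_v(\mathbb EP\,\boldsymbol\pi)_vf_v^2\le\frac{s_j+q}{s_j}\|\mathbf f\|_\pi^2 .$$
Step 3 adds $G\mathbf r$ to $\mathbf x$, where $G$ is an average of $n_j$ independent matrices $P/(s_j+q)$. Therefore
$$G^{\top}=(s_jI+W)^{-1}+\Delta,\qquad\mathbb E\Delta=0,\qquad\nu(\Delta)\le\frac1{n_js_j^2}. \tag{4}$$

Steps 2 and 3 multiply the error $\mathbf x-B^{-1}\mathbf b$ by $I-GB$. Let $X_j$ be the transpose of the matrix by which Cycle$(j)$ multiplies the error. Then $X_0=I$ and
$$X_j=X(K_j-W\Delta)X',$$
where $X,X'$ are copies of $X_{j-1}$, and $X,X',\Delta$ are independent. Writing $\tilde X=W^{-1}XW$, we obtain
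$$\begin{aligned}
X_j&=XK_jX'-(XW)\Delta X',\\
\tilde X_j&=\tilde XK_j\tilde X'-\tilde X\Delta(X'W),\\
X_jW&=X(K_jW)\tilde X'-(XW)\Delta(X'W).
\end{aligned}$$
In each line the cross term vanishes in mean square, because $\mathbb E\Delta=0$. Put
$$a_j=\max\{\nu(X_j),\nu(\tilde X_j)\},\qquad h_j=\nu(X_jW)/s_j^2 .$$
By (3), (4) and $s_{j-1}=Rs_j$,
$$a_j\le\frac{s_j}{s_j+q}\,a_{j-1}^2+\frac{R^2}{n_j}a_{j-1}h_{j-1},\qquad h_j\le a_{j-1}^2+\frac{R^4}{n_j}h_{j-1}^2. \tag{5}$$

Let $\epsilon_j=\theta4^{j-J}/2$. We claim that $a_j\le1+\epsilon_j$ and $h_j\le2$. This holds for $j=0$, since $s_0\ge2$. For the inductive step, note that $\epsilon_{j-1}\le1/16$ and $R^4/n_j\le\epsilon_{j-1}/2$. Hence
$$a_{j-1}^2\le1+2.1\epsilon_{j-1},\qquad\frac{R^2}{n_j}a_{j-1}h_{j-1}\le1.1\epsilon_{j-1}.$$
Now (5) gives $a_j\le1+3.2\epsilon_{j-1}\le1+\epsilon_j$ and $h_j\le1+4.1\epsilon_{j-1}\le2$, as claimed.

For $j=J$ we keep the factor $s_J/(s_J+q)=1-\theta$ in (5). Since $\epsilon_{J-1}=\theta/8$,
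$$\nu(X_J)\le1-\theta+3.2\,\theta/8\le1-\theta/2. \tag{6}$$

This contraction yields the following bound.

**Proposition 2.** *Let $\bar{\mathbf x}=B^{-1}\mathbf b$. After $t$ cycles of Algorithm 1,*
$$\mathbb E\|\mathbf x_t-\bar{\mathbf x}\|^2\le|U|\,(1-\theta/2)^t\sum_{u\in U}\bar x_u^2/\pi_u .$$

*Proof.* We have $x_{t,v}-\bar x_v=-\bar{\mathbf x}^{\top}X\mathbf e_v$, where $X$ is a product of $t$ independent copies of $X_J$. By Cauchy–Schwarz and (6),
$$\mathbb E(x_{t,v}-\bar x_v)^2\le\Big(\sum_u\bar x_u^2/\pi_u\Big)(1-\theta/2)^t\pi_v .$$
Summing over $v$ concludes the proof. ∎

### D. Distributed implementation

Sending a separate token from every page gives a relay that costs about $\tau$ messages per page. To do better, we assign *levels* to the pages. A token travels only until it meets a page of higher level, where it merges with that page's token. High levels are rare, so few tokens travel far.

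The obstacle is that a token can circulate for a long time among a few pages. We remove such traps with precomputed jumps. The jumps are computed by Algorithm 1, using relays of a much shorter horizon.

**Definition 4 (Jump).** Given $U$ and $\tau$, let $\beta=1-1/\tau$. A jump at $v\in U$ is a vector $\mathbf g\ge0$, supported in $U$, such that
$$\boldsymbol\mu=\mathbf e_v-(I-\beta A)\mathbf g\ge0 .$$
A token that takes the jump *halts* at $z$ with probability $g_z/\tau$ and *lands* at $z$ with probability $\mu_z$. These probabilities sum to one, since $A$ is column stochastic.

The next fact is the local stopping rule of Markov chain theory (see [17]).

**Proposition 3.** *A jump has the same outcome distribution as a $(U,\tau)$-walk from $v$ interrupted at a randomized stopping time. Before the interruption, the walk visits only the support of $\mathbf g$.*

*Proof.* Let $\Theta$ be diagonal, with $\Theta_{zz}=g_z/(g_z+\mu_z)$ if $g_z>0$, and $\Theta_{zz}=0$ otherwise. Whenever the walk is at $z$, including at the start, interrupt it with probability $1-\Theta_{zz}$ before it halts or moves.

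The expected numbers of uninterrupted visits form the unique solution of $\mathbf g'=\Theta(\mathbf e_v+\beta A\mathbf g')$. Since $\mathbf e_v+\beta A\mathbf g=\mathbf g+\boldsymbol\mu$, this solution is $\mathbf g$. The halting probabilities are therefore $\mathbf g/\tau$, and the interruption probabilities are $(I-\Theta)(\mathbf g+\boldsymbol\mu)=\boldsymbol\mu$. ∎

Fix integers $\Lambda,\Gamma\in[2,T]$. The following parameters are the same in all recursive calls:
$$\ell=\lceil100\ln T\rceil,\qquad k=\lceil\log_\Lambda T\rceil,\qquad d=\lceil\log_\Gamma T\rceil,$$
$$H=\Lambda\ell,\qquad Q=10H\ell,\qquad c_i=(Q+1)\Lambda^{i+1}.$$
As $T\ge T_0$, we have $k,d\le\ell$, and $c_i\le T^4$ for $i<k$.

> **Algorithm 2: Build$(U,\tau)$, for $1\le\tau\le T$**
>
> *Initialization:* If $\tau\le2\Gamma$, give every page level $k$ and return. Otherwise set $C_0=U$.
>
> *Iterations:* For $i=0,\dots,k-1$:
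>
> 1. *Trials.* Perform $Q$ independent trials, described below. In each trial, every page of $U$ obtains at most one address from $C_i$. For $v\in C_i$, let $L_v$ consist of $v$ and the pages that obtained its address.
> 2. *Exploration.* Each $v\in C_i$ explores, by depth-first search, the set $F_v$ of pages reachable from it within $L_v$. It aborts as soon as the volume found exceeds $c_i$. The search tree is stored by parent pointers.
> 3. *Promotion.* A page of $C_i$ joins $C_{i+1}$ if it aborted, and otherwise joins independently with probability $1/\Lambda$.
> 4. *Jumps.* For each $v\in C_i\setminus C_{i+1}$, let $S_v=F_v\setminus C_{i+1}$. Perform $5\Gamma\ell$ cycles of Algorithm 1 on $S_v$ with
> $$q=1/\tau,\qquad s=2\Gamma/\tau,\qquad R=\Gamma,\qquad\mathbf b=\mathbf e_v-T^{-6}\mathbf 1,$$
> obtaining its relays from Build. Let $\mathbf g$ be the positive part of the result. *Accept* it if $\boldsymbol\mu\ge0$ and $\sum_{z\in S_v}\mu_z\le1/4$. Otherwise use the jump $\mathbf g=\mathbf e_v$, which is one ordinary step.
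>
> *Return:* The jumps and the levels. The level of $v$ is the largest $i$ with $v\in C_i$.

A *trial* selects a set $Y\subseteq C_i$, including each page independently with probability $1/H$, and calls Build$(U\setminus Y,\tau')$ with $\tau'=\tau/\Gamma$. Each page of $Y$ holds its own address throughout. Pages of $U\setminus Y$ start with a blank word, and pages outside $U$ always answer with a blank. The following two operations are then repeated $2\Gamma\ell$ times.

- Each page of $U\setminus Y$ independently erases its word with probability $\gamma=(\tau'-1)/(\tau-1)$.
- The pages of $U\setminus Y$ replace their words by the result of a pull.

Every recursive call has horizon at most $\tau/\Gamma$. In step 4 this follows from $1+1/s\le\tau/\Gamma$. The recursion therefore has depth at most $d$.

In a *run* of the resulting structure, each page $u\in U$ sends one token, with fresh randomness.

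- If $u$ has level $k$, its token performs an ordinary $(U,\tau)$-walk, whose endpoint is $\rho(u)$.
- If $u$ has level $i<k$, its token repeatedly takes the jump of its current page. If it halts or leaves $U$, its position is $\rho(u)$. If it first lands at a page $u'$ of level greater than $i$, it stops and $\rho(u)=\rho(u')$.

To take the jump at $v$, the token tours the stored tree of $F_v$ and probes the outgoing links of its pages. It finds the masses $g_z/\tau$ and $\mu_z$ at each $z\in S_v$, and the mass $\beta g_z/N_z$ on each link from $z$ that leaves $S_v$. It subtracts these from a uniform random number in $[0,1]$ and selects the outcome at which the number is exhausted. A jump at level $i$ thus costs $O(c_i)$ messages.

In a push, the levels act in increasing order, one slot each. A token carries its page's number together with the numbers delivered to that page for forwarding. In a pull, the levels act in decreasing order. A token brings back either the word at its endpoint or the word already fetched by $u'$. For the return trip, each page remembers the latest token it has seen in the slot and the page from which that token first arrived. Following these pointers uses only replies and is no longer than the outward route.

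**Proposition 4.** *Every possible output of Build$(U,\tau)$ is a $(U,\tau)$-relay.*

*Proof.* The test in step 4 ensures that every stored vector is a jump. The tokens that determine $\rho(u)$ start at pages of strictly increasing level, so they use independent randomness. By Proposition 3 and the strong Markov property, their concatenation ends where a $(U,\tau)$-walk from $u$ would end, in distribution. ∎

An unlucky construction can therefore affect only the cost of the runs. We now bound that cost, assuming $\tau>2\Gamma$.

Let $v\in C_i$. Call $z\in U$ *attracted* to $v$ if, with probability at least $1/2$, the page $v$ is among the first $H$ distinct pages of $C_i$ visited by a $(U,\tau)$-walk from $z$. The starting page counts as visited. Let $Z_v$ be the set of pages reachable from $v$ through attracted pages. A page $v$ of level $i<k$ is *good* if $Z_v\subseteq F_v$ and its jump was accepted.

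**Proposition 5.** *For each page $v$ and each $i<k$, the probability that $v$ has level $i$ and is not good is $O(T^{-77})$.*

*Proof.* Condition on $C_i$, and suppose $v\in C_i$.

We first show that $Z_v\subseteq F_v$ is likely. Trace the final word of a page $z$ backwards through the pulls of a trial. This produces a concatenation of walks of horizon $\tau'$, abandoned with probability $\gamma$ after each piece. At any page of $U\setminus Y$, the probability of abandoning before the next move is
$$\frac{\gamma/\tau'}{\gamma/\tau'+1-1/\tau'}=\frac1\tau .$$
Thus $z$ obtains the first page of $Y$ on a $(U,\tau)$-walk from $z$, unless more than $2\Gamma\ell$ pieces are needed. Since $\gamma\ge1/(2\Gamma)$, this exception has probability at most $e^{-\ell}$.

An attracted page therefore obtains $v$ with probability at least
$$\frac12\cdot\frac1H\Big(1-\frac1H\Big)^{H-1}-e^{-\ell}\ge\frac1{10H}.$$
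It fails in all $Q$ trials with probability at most $e^{-\ell}$.

List $Z_v$ in breadth-first order from $v$. Except with probability $(c_i+1)e^{-\ell}$, its first $\min\{|Z_v|,c_i+1\}$ pages all lie in $L_v$. In that case, either $v$ aborts and does not have level $i$, or $Z_v\subseteq F_v$.

We next show that the jump is likely to be accepted. Condition on $S_v$, which has at most $T^4$ pages, and let $B=I-\beta A_{S_v}$. Here $\|\bar{\mathbf x}\|_1\le2T$, $\boldsymbol\pi\ge\mathbf 1/T$ and $\theta=1/(2\Gamma+1)$. By Propositions 2 and 4, the result $\mathbf x$ of step 4 satisfies
$$\mathbb E\|\mathbf x-\bar{\mathbf x}\|^2\le4T^7e^{-\ell}\le4T^{-93}.$$
Also $\|B(\mathbf x-\bar{\mathbf x})\|_\infty\le2T^2\|\mathbf x-\bar{\mathbf x}\|$. By Markov's inequality, except with probability $16T^{-77}$,
$$\mathbf e_v-2T^{-6}\mathbf 1\le B\mathbf x\le\mathbf e_v .$$

Assume this holds, and let $\mathbf g$ be the positive part of $\mathbf x$. If $x_z\ge0$, then $(B\mathbf g)_z\le(B\mathbf x)_z$. Otherwise $(B\mathbf g)_z\le0$. Hence $B\mathbf g\le\mathbf e_v$, which means $\boldsymbol\mu\ge0$ on $S_v$. Outside $S_v$, nonnegativity of $\boldsymbol\mu$ is automatic.

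Finally, let $\mathbf g^*=B^{-1}\mathbf e_v$. Since $B^{-1}$ is nonnegative, $\mathbf 0\le\mathbf g^*-\mathbf g\le2T^{-6}B^{-1}\mathbf 1$. Therefore
$$\sum_{z\in S_v}\mu_z=\mathbf 1^{\top}B(\mathbf g^*-\mathbf g)\le\mathbf 1^{\top}(\mathbf g^*-\mathbf g)\le2T^{-6}\tau|S_v|\le\frac14 ,$$
and the jump is accepted. ∎

**Proposition 6.** *In expectation over the construction and the run, one run of the relay sends at most $\big(O(\Gamma)+\Lambda^3\ell^{O(k)}\big)\operatorname{vol}(U)$ messages.*

*Proof.* If $\tau\le2\Gamma$, each token makes $O(\Gamma)$ hops in expectation. Assume $\tau>2\Gamma$.

At stage $i$, each page lies in at most $Q+1$ sets $L_v$. Hence at most $(Q+1)\operatorname{vol}(U)/c_i=\Lambda^{-i-1}\operatorname{vol}(U)$ pages abort. By induction,
$$\mathbb E|C_i|\le(i+1)\Lambda^{-i}\operatorname{vol}(U). \tag{7}$$
Since $\Lambda^k\ge T$, the tokens of level $k$ cost $O(k\operatorname{vol}(U))$ messages in expectation.

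Fix $u\in U$, and draw a $(U,\tau)$-walk $\omega$ from $u$, independently of the construction. If $u$ has level below $k$, Proposition 3 lets us read the jumps of its token off $\omega$. Every stored jump at a page $v$ has $g_v\ge3/4$, because either $\mathbf g=\mathbf e_v$ or $g_v\ge1-\mu_v\ge3/4$. Each jump thus halts with probability at least $3/(4T)$. The number of jumps has mean $O(T)$ and second moment $O(T^2)$.

Consider a jump from a page $v$ of level $j$. Say that it *recurs* if the token later jumps from $v$ again, and the stretch of $\omega$ up to the start of that next jump avoids $C_{j+1}$ and contains fewer than $H$ distinct pages of $C_j$.

Given the construction and the past, a jump from a good page recurs with probability at most $3/4$. Indeed, it lands in $S_v$ with probability at most $1/4$. If it recurs after landing elsewhere, it landed outside $S_v\cup C_{j+1}$, and hence outside $Z_v$. The first page at which $\omega$ left $Z_v$ then lies in $U$ and is not attracted to $v$. From that page, $\omega$ met $v$ among its next $H$ distinct pages of $C_j$. By the strong Markov property, this has probability at most $1/2$.

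The following four properties hold simultaneously, except with probability $O(T^{-70})$.

(a) *The walk $\omega$ has at most $T\ell$ steps.* This fails with probability at most $e^{-\ell}$.

(b) *Every page on $\omega$ of level below $k$ is good.* This follows from Proposition 5 by a union bound over the pages of $\omega$ and the levels.

(c) *For each $j<k$, every stretch of $\omega$ that avoids $C_{j+1}$ contains fewer than $H$ distinct pages of $C_j$.* Given $\omega$ and $C_j$, the first $H$ such pages after a fixed position all miss $C_{j+1}$ with probability at most $(1-1/\Lambda)^H\le e^{-\ell}$. Take a union bound over positions and levels.

(d) *No good page has $4\ell$ successive jumps of its own that all recur.* Whether a jump recurs is known when the next jump from the same page starts. The expected number of such sequences is therefore at most $O(T)(3/4)^{4\ell}\le O(T)e^{-\ell}$.

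Assume (a)–(d). Let $w_j$ be the largest cost of a sequence of consecutive jumps from pages of level at most $j$, with $w_{-1}=0$. The supports of these jumps avoid $C_{j+1}$. So does the stretch of $\omega$ from the start of the first jump to the start of the last.

By (c), this stretch contains fewer than $H$ distinct pages of $C_j$. By (b) and (d), each of them starts at most $4\ell$ jumps in the sequence. The jumps of level $j$ thus split the sequence into at most $4\ell H$ sequences of lower level, and
$$w_j\le4\ell^2\Lambda\,\big(w_{j-1}+O(c_j)\big).$$
Since $c_j=O(\ell^2\Lambda^{j+2})$, we get $w_j\le\Lambda^{j+3}\ell^{O(k)}$.

A token of level $i$ that satisfies (a)–(d) costs $O(w_i)$, including a possible return trip. By (7), all such tokens together cost $\Lambda^3\ell^{O(k)}\operatorname{vol}(U)$ in expectation.

Finally, every jump costs $O(T^4)$. By Cauchy–Schwarz, failure of (a)–(d) adds at most $O(T^4\cdot T\cdot T^{-35})$ to the expected cost of each page. ∎

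*Proof of Theorem 1.* Apply Algorithm 1 to all pages, with $q=s=1-\alpha$, $R=\Gamma$ and relays from Algorithm 2. Then $\theta=1/2$ and $\bar{\mathbf x}=\boldsymbol\pi=\mathbf x^*$. Propositions 2 and 4 give the error bound.

Every use of Algorithm 1 has $J\le d+1$. Within one call of Build, a page therefore belongs to at most
$$k\big(Q+(Q+1)(d+1)\big)=O(\Lambda\ell^4)$$
immediate subcalls. In the whole recursion it belongs to at most $(\Lambda\ell)^{O(d)}$ calls, whatever the random choices.

A call is identified by a label of $O(d)$ words, which lists its position in the recursion and the addresses $v$ of the enclosing sets $S_v$. Messages carry this label, so a recipient can tell whether it belongs to the call. This multiplies the message count by $O(d)$. Calls in the same position use the same slots. All repetition counts and horizons are determined by $\alpha$, so every page can follow the schedule from the clock.

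For each call, a page stores a label and $O(kQ)$ words. Its total storage is
$$(\Lambda\ell)^{O(d)}. \tag{8}$$

The volumes of all calls sum to at most $m(\Lambda\ell)^{O(d)}$. By (2), each relay is run $O(\Gamma^68^d\ell)$ times during preprocessing, and the same bound covers one top-level cycle. The set on which a call operates is fixed before the call draws its own randomness, so Proposition 6 applies conditionally on that set. Explorations and acceptance tests cost $O(kQ\operatorname{vol}(U))$ per call, and there is at most one residual computation per run. The preprocessing and each cycle therefore send at most
$$m\,\Gamma^7(\Lambda\ell)^{O(d)}\ell^{O(k)} \tag{9}$$
messages in expectation.

Choose $\Lambda$ and $\Gamma$ so that, up to rounding,
$$\ln\Lambda=(\ln T)^{1/3}(\ln\ln T)^{2/3},\qquad\ln\Gamma=(\ln T)^{2/3}(\ln\ln T)^{1/3}.$$
Then (8) is at most $\Phi$ and (9) is at most $m\Phi$. For the last claim, take $\Gamma=\lceil T^\epsilon\rceil$ and $\Lambda=\lceil\ell^{1/\epsilon}\rceil$, where $\epsilon$ is a sufficiently small constant multiple of $\delta$. ∎

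**Remark 1.** Since $x_v^*\ge1-\alpha$, Markov's inequality shows that $O(\log(NT/\varepsilon))$ cycles give relative error $\varepsilon$ at all pages simultaneously, with probability at least $1-1/N$.

**Remark 2.** The proofs do not need the links of a page to have equal weights. Theorem 1 holds for any column stochastic $A$ with $m$ nonzero entries, provided that each page knows its own column.

## III. Illustrative Examples

The first example shows why activity has to be concentrated on few links at a time. Take a path $p_1\to\dots\to p_n$ in which $p_n$ links to itself, and let $N\ge2n$. In one graph, the other $N-n$ pages all link to $p_1$. In a second graph, each of them links to itself. The two values of $x^*_{p_n}$ differ by $(N-n)\alpha^n$.

If a message crosses one link per round, then $p_n$ cannot distinguish the graphs in fewer than $n$ rounds. On one of them, its mean square error is at least $N^2\alpha^{2n}/16$. Every algorithm thus needs on the order of $1/(1-\alpha)$ rounds per halving, and an algorithm that uses every link in every round needs as many messages per link. A relay also carries information across the whole path, but it carries the contributions of many pages in one token.

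The second example shows why merging tokens is not enough. Take $N/2$ disjoint pairs of pages that link to each other. After merging, one token remains in each pair, and ordinary steps would keep it circulating for about $\tau$ hops. The total cost would be of order $N\tau$. A jump supported on the pair determines the endpoint with $O(1)$ messages.

## IV. Discussions

On every directed graph, the communication cost of fully distributed PageRank can be made almost independent of the damping factor, without any overhead in the network size. The gain is in messages. Section III shows that no such gain is possible in latency. The constants in the proofs are large, and we make no claim of a practical improvement at $\alpha=0.85$.

Four questions remain open: 1) whether $\Phi$ can be reduced to a power of $\ln T$; 2) whether $T^{o(1)}$ messages per link are possible with constant storage; 3) whether the common clock can be removed; 4) whether the jumps can be repaired locally when links change.

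## V. Appendix – Constant storage

Algorithm 1 uses only pushes. We give a way to push that needs no preprocessing and only $O(1)$ words per page. Here $U$ is the set of all pages.

A run occupies one slot, which we identify with $[0,1]$. Page $u$ wakes at the maximum of $N_u$ independent uniform numbers. It then sends out its number together with everything delivered to it for forwarding. The token stops when it halts or reaches a page that has not yet woken.

The token marks the set $S$ of already woken pages that it has visited, starting with $S=\{u\}$, and keeps a spanning tree of $S$ by parent pointers. While $\operatorname{vol}(S)\le\tau^{1/3}$, it moves from its current page $z$ by the jump
$$\mathbf g=(I-\beta A_S)^{-1}\mathbf e_z ,$$
which either halts or lands outside $S$. Once the volume is larger, it uses ordinary steps.

The vector $\mathbf g$ is computed by conjugate gradients on the normal equations. In exact arithmetic, this method terminates within $|S|$ iterations and keeps $O(1)$ vectors [18]. As in [1], products with $A_S$ and $A_S^{\top}$ are writes to and reads from outgoing links. Inner products use the tree. A jump therefore costs $O(\operatorname{vol}(S)^2)$ messages and $O(1)$ words per page. Marks carry the address of $u$ and are overwritten by later tokens.

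**Proposition 7.** *With this push, $q=s=1-\alpha$ and $R=64$, Algorithm 1 satisfies $\mathbb E\|\mathbf x_t-\mathbf x^*\|^2\le N^2(3/4)^t$. It stores $O(1)$ words per page and sends $O(m(1-\alpha)^{-2/3})$ messages per cycle in expectation.*

*Proof.* Given the waking times, the argument of Proposition 4 shows that each $\rho(u)$ has the required distribution. Runs are independent, so Proposition 2 gives the error bound.

Let $V$ be the volume of the already woken pages visited by the token of $u$, including $u$. Fix the underlying walk, which is independent of the waking times. For $V\ge w$ to hold, $u$ must wake last among the pages of the shortest prefix of the walk that has volume at least $w$. Hence $\Pr(V\ge w)\le N_u/w$.

Every jump except possibly the last adds a page to $S$, so the jumps cost $O(\min\{V,\tau^{1/3}\}^3)$ in total. The ordinary steps, if they are reached, cost at most $\tau$ in expectation. The expected cost of the token is thus
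$$O\Big(\int_0^{\tau^{1/3}}w^2\,\frac{N_u}{w}\,dw+\tau\,\frac{N_u}{\tau^{1/3}}\Big)=O(N_u\tau^{2/3}).$$

For $j\ge1$ we have $s_j<2$, so $\tau_j\le3/s_j$. A run of the $j$-th relay therefore costs $O(mq^{-2/3}16^{j-J})$. By (2), a cycle contains $O(8^{J-j})$ such runs. Summing over $j$ concludes the proof. ∎
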